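\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title[Error dependence of capacities under Markovian noise]{The error dependence of one-shot capacities\\ under Markovian noise}
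\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Phi$ be a finite-dimensional quantum channel whose peripheral space has block dimensions $d_1\ge\dots\ge d_K$. Singh and Datta located four one-shot $\eps$-error capacities of $\Phi^n$, as $n\to\infty$, in intervals of length $\log\frac1{1-\eps}$. For every $\eps\in[0,1)$ and all sufficiently large $n$, we give closed formulas for the three classical capacities and an exact variational formula for the worst-case quantum capacity. We evaluate the latter to within one bit for every $\Phi$ and $\eps$, and in closed form at $\eps=\frac12,\frac13,\frac14,\dots$ and along a sequence of errors tending to $1$. For the entanglement-fidelity criterion, we determine the long-time quantum capacity at every $\eps$ through convex programs of polynomial size. This closes the gap between the bounds of Fawzi, Rahaman and Taheri.
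\end{abstract}

\maketitle

\section{Introduction}

A finite-dimensional quantum memory which suffers the same noise $\Phi$ in each time step is described after $n$ steps by the channel $\Phi^n$. What survives at late times is governed by the peripheral space of $\Phi$, which is a direct sum of matrix blocks of dimensions $d_1\ge\dots\ge d_K$. With no error allowed, the memory eventually holds $\log\sum_kd_k$ bits or $\log d_1$ qubits \cite{SRD24,FRT24}. We ask how much more it holds when an error $\eps\in[0,1)$ is tolerated. Throughout, we write
\[
t=\frac1{1-\eps}.
\]

Singh and Datta \cite[Theorem 3.1]{SD24} bounded the quantum, private, classical and entanglement-assisted capacities of $\Phi^n$ under worst-case error criteria. Their lower bounds are the zero-error values. Their upper bounds exceed these by $\log t$ in the limit $n\to\infty$, and they asked whether the lower bounds can be made to profit from $\eps$. Fawzi, Rahaman and Taheri \cite[Theorem 2.3]{FRT24} used average error criteria. They found the infinite-time classical capacity to be $\log\floor{t\sum_kd_k}$, and placed the quantum capacity between $\log\floor{\sqrt t\,d_1}$ and $\log(td_1)$. The recent survey \cite{AFGK26} still reports bounds for this quantity. Later work treats parallel uses of $\Phi^n$ \cite{SD25} and faster convergence for symmetric noise \cite{FGRT26}. Building on Kuperberg \cite{Kup03}, Delsol, Fawzi, Gao and Rahaman \cite{DFGR25} found the conversion rates between idempotent channels, and the exact conversion error in the presence of entanglement. Without entanglement, their one-shot bound for a noiseless quantum target is again $\log(td_1)$.

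The gaps in these quantum bounds diverge as $\eps\to1$. We prove the following statements for every $\Phi$, every $\eps$, and all $n$ beyond a threshold depending on both.
\begin{itemize}
\item The worst-case quantum capacity is given exactly by an operator covering problem. It is at least
\[
\log\max\Big\{\sum_km_kd_k:\ m_k\in\mathbb{Z}_{\ge0},\ \sum_km_k^2\le t\Big\},
\]
exceeds this number by less than one bit, and equals it along a sequence of errors tending to $1$. At $\eps=1/r$, for an integer $r\ge2$, it equals $\log\max\{d_1,\floor{(d_1+\dots+d_r)/(r-1)}\}$, where $d_k=0$ for $k>K$.
\item The quantum capacity of \cite{FRT24} is given exactly by an optimization over weighted sums of projections, which is equivalent to a convex program.
\item The classical, private and entanglement-assisted capacities equal $\log\sum_k\floor{td_k}$, $\log\floor{td_1}$ and $\log\floor{t\sum_kd_k^2}$.
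\end{itemize}
The first two items are the main contribution. We do not obtain a closed form for the worst-case quantum capacity at every $\eps$. In the third item, the private converse is essentially that of \cite{SD24}, and the entanglement-assisted value can also be deduced from \cite[Theorem B]{DFGR25}. We include short proofs of both so that all four capacities are covered.

\medskip\noindent
{\bf Layout of the paper:} Section~\ref{sec:prelims} fixes the communication tasks and recalls the spectral facts we use. Section~\ref{sec:main} states Theorem~\ref{thm:main} and evaluates its two quantum formulas in Theorems~\ref{thm:q} and~\ref{thm:g}. It then gives consequences, followed by the proofs. Three lemmas are deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelims}

Hilbert spaces are finite-dimensional and logarithms are in base $2$. We write $\cL(\Hil)$ for the operators on $\Hil$, $\psi=\proj\psi$ for pure states, and $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$. Inverses of positive semi-definite operators are taken on the support. Identity maps on reference systems are suppressed. In the next four subsections, $\Phi_{A\to B}$ is any channel.

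\subsection{Classical communication}
An $(M,\eps)$ protocol consists of states $\rho^1_A,\dots,\rho^M_A$ and a POVM $\{\Lambda^m_B\}_{m=1}^M$ with $\Tr[\Lambda^m\Phi(\rho^m)]\ge1-\eps$ for every $m$. The capacity $C_\eps(\Phi)$ is the largest possible value of $\log M$.

\subsection{Private classical communication}
Let $V:\Hil_A\to\Hil_B\otimes\Hil_E$ be a Stinespring isometry of $\Phi$, and let $\cD(X)=\sum_m\Tr(\Lambda^mX)\proj m$. The protocol is private if, for some state $\sigma_E$ and every $m$,
\begin{equation}\label{eq:private}
F\big(\proj m\otimes\sigma_E,\ \cD(V\rho^mV^\dagger)\big)\ge1-\eps .
\end{equation}
The largest value of $\log M$ is $C^{\rm p}_\eps(\Phi)$.

\subsection{Entanglement-assisted classical communication}
The parties share a state $\psi_{A'B'}$, and use channels $\cE^m_{A'\to A}$ and a POVM $\{\Lambda^m_{BB'}\}$ with $\Tr[\Lambda^m\,\Phi\circ\cE^m(\psi)]\ge1-\eps$ for every $m$. The largest value of $\log M$ is $C^{\rm ea}_\eps(\Phi)$.

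\subsection{Quantum communication}
A code of dimension $D$ is a pair of channels $\cE:\cL(\bbC^D)\to\cL(\Hil_A)$ and $\cD:\cL(\Hil_B)\to\cL(\bbC^D)$. For a state $\rho$ on $\bbC^D$ with purification $\psi$, put
\[
f(\rho)=\bra\psi\cD\circ\Phi\circ\cE(\psi)\ket\psi=\sum_\alpha|\Tr(\rho Z_\alpha)|^2,
\]
where $Z_\alpha$ are Kraus operators of $\cD\circ\Phi\circ\cE$. The capacity $Q_\eps(\Phi)$ is the largest $\log D$ for which some code has $f(\rho)\ge1-\eps$ for all $\rho$. The four capacities defined so far are those of \cite{SD24}. Requiring only $f(\iden/D)\ge1-\eps$ gives the entanglement transmission capacity $Q^{\av}_\eps(\Phi)$, which is the quantum capacity of \cite{FRT24}.

\subsection{Spectral properties of quantum channels}
Now let $\Phi$ map $\cL(\Hil_A)$ to itself. Its peripheral space $\chi(\Phi)$ is spanned by the eigenvectors with eigenvalues of modulus one. By \cite[Theorem 6.16]{Wol12}, there are a decomposition $\Hil_A=\Hil_0\oplus\bigoplus_{k=1}^K\bbC^{d_k}\otimes\Hil_{k,2}$ and states $\delta_k$ with $\chi(\Phi)=0\oplus\bigoplus_k\cL(\bbC^{d_k})\otimes\delta_k$. Moreover,
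\begin{equation}\label{eq:action}
\Phi\Big(0\oplus\bigoplus_kX_k\otimes\delta_k\Big)=0\oplus\bigoplus_kU_k^\dagger X_{\pi(k)}U_k\otimes\delta_k
\end{equation}
for some unitaries $U_k$ and a permutation $\pi$ with $d_{\pi(k)}=d_k$. We order the blocks so that $d_1\ge\dots\ge d_K$, set $d_k=0$ for $k>K$, and write $s_r=d_1+\dots+d_r$.

Let $\Phi_\infty$ be the composition of $\Phi$ with its spectral projection onto $\chi(\Phi)$. This map is a channel with range $\chi(\Phi)$, and
\[
\eta_n:=\tfrac12\norm{\Phi^n-\Phi_\infty^n}_\diamond
\]
decays exponentially in $n$ \cite{Wol12,SRW15}. In the notation of \cite{SD24}, $\eta_n\le\kappa\mu^n/2$. Finally, the \emph{block channel} of $\Phi$ is
\[
\cB(X)=\sum_kP_kXP_k\quad\text{on}\quad\cL\Big(\bigoplus_k\bbC^{d_k}\Big),
\]
where $P_k$ projects onto the $k$th summand.

\section{Main result}\label{sec:main}

The quantum capacities are described by two functions of the block dimensions. A \emph{covering} of $\bbC^D$ is a finite family of numbers $p_{ki}>0$ and operators $R_{ki}:\bbC^{d_k}\to\bbC^D$, with $1\le k\le K$, such that
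\begin{equation}\label{eq:cover}
\sum_iR_{ki}^\dagger R_{ki}\le\iden\ \ \text{for each }k,\qquad S:=\sum_{k,i}p_{ki}R_{ki}R_{ki}^\dagger\ge\iden .
\end{equation}
Its \emph{weight} is $\sum_{k,i}p_{ki}$. For $t\ge1$, let
\[
q(t)=\max\{D:\ \bbC^D\text{ has a covering of weight at most }t\}.
\]
Next, let
\begin{equation}\label{eq:g}
g(D)=\max_{p,\Pi}\ \Tr\Big(\sum_{k=1}^Kp_k\Pi_k\Big)^{1/2},\qquad q^{\av}(t)=\max\{D:\ D^2\le t\,g(D)^2\}.
\end{equation}
Here the square root is taken before the trace, $p$ ranges over probability vectors, and $\Pi_k$ ranges over orthogonal projections on $\bbC^D$ of rank $\min\{d_k,D\}$. Both $q(t)$ and $q^{\av}(t)$ are at most $td_1$. For $q$ this follows by taking the trace of $S$, and for $q^{\av}$ from the Cauchy--Schwarz bound $g(D)^2\le Dd_1$.

\begin{theorem}\label{thm:main}
Let $\Phi:\cL(\Hil_A)\to\cL(\Hil_A)$ be a channel and $\eps\in[0,1)$. Put $t=1/(1-\eps)$ and $t_n=1/(1-\eps-\eta_n)$. Then
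\begin{align}
\log q(t)&\le Q_\eps(\Phi^n)\le\log q(t_n),\label{eq:Q}\\
\log q^{\av}(t)&\le Q^{\av}_\eps(\Phi^n)\le\log q^{\av}(t_n),\label{eq:Qav}\\
\log\floor{td_1}&\le C^{\rm p}_\eps(\Phi^n)\le\log\floor{t_nd_1},\label{eq:P}\\
\log\sum_k\floor{td_k}&\le C_\eps(\Phi^n)\le\log\sum_k\floor{t_nd_k},\label{eq:C}\\
\log\Big\lfloor t\sum_kd_k^2\Big\rfloor&\le C^{\rm ea}_\eps(\Phi^n)\le\log\Big\lfloor t_n\sum_kd_k^2\Big\rfloor.\label{eq:EA}
\end{align}
The lower bounds hold for all $n\ge1$, and the upper bounds hold whenever $\eps+\eta_n<1$. There is an $n_0=n_0(\Phi,\eps)$ such that all five lower bounds are equalities for $n\ge n_0$.
\end{theorem}

To evaluate $q$, put $h(x)=\floor x+\sqrt{x-\floor x}$ for $x\ge0$, and define
\begin{align*}
L(t)&=\max\Big\{\sum_km_kd_k:\ m\in\mathbb{Z}_{\ge0}^K,\ \sum_km_k^2\le t\Big\},\\
U(t)&=\max\Big\{\sum_kx_kd_k:\ x\in\mathbb{R}_{\ge0}^K,\ \sum_kh(x_k)^2\le t\Big\}.
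\end{align*}

\begin{theorem}\label{thm:q}
The function $q$ has the following properties.
\begin{enumerate}
\item[(a)] For all $t\ge1$, we have $L(t)\le q(t)\le U(t)<L(t)+d_1$. Consequently,
\[
0\le\log q(t)-\log L(t)<\log\Big(1+\frac1{\floor{\sqrt t}}\Big)\le1 .
\]
\item[(b)] Let $\lambda>0$, and let $m_k$ be an integer nearest to $\lambda d_k$, with ties broken arbitrarily. If the $m_k$ are not all zero, then
\[
q\Big(\sum_km_k^2\Big)=\sum_km_kd_k .
\]
\item[(c)] If $\eps=1/r$ for an integer $r\ge2$, so that $t=r/(r-1)$, then
\[
q(t)=\max\Big\{d_1,\Big\lfloor\frac{s_r}{r-1}\Big\rfloor\Big\}.
\]
\item[(d)] If $\eps\le1/(K+1)$, then $q(t)=d_1$. For every $K$ and every $\eps\in(1/(K+1),1)$, there are $K$ equal block dimensions for which $q(t)>d_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:g}
The function $g$ has the following properties.
\begin{enumerate}
\item[(a)] $g(D)$ is the maximum of a concave function subject to $O(KD^2)$ explicit linear constraints in $O(KD^2)$ real variables, namely the value of the program \eqref{eq:program}.
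\item[(b)] If $D\ge s_K$, then $g(D)^2=\sum_kd_k^2$. If $D=s_r+\gamma$ with $0\le r<K$ and $0\le\gamma\le d_{r+1}$, then
\[
\sum_{k\le r}d_k^2+\gamma^2\le g(D)^2\le\sum_{k\le r}d_k^2+\gamma d_{r+1}.
\]
\item[(c)] If $K=2$ and $d_1\le D\le d_1+d_2$, then
\[
g(D)=d_1+d_2-D+\sqrt{(D-d_1)^2+(D-d_2)^2}.
\]
\end{enumerate}
\end{theorem}

By (b), the program in (a) is only needed for $D<s_K\le\dim\Hil_A$. The lower bound in (b) comes from the code in the proof of \cite[Theorem 2.3]{FRT24}, which sends orthogonal subspaces to different blocks. Part (c) shows that this code need not be optimal. For $d_1=d_2=2$ and $D=3$, it has fidelity $5/9$, while the optimum is $g(3)^2/9=(3+2\sqrt2)/9$.

We draw some consequences first and give the proofs afterwards.

\subsection{Infinite-time capacities}
By Theorem~\ref{thm:main}, the limits of the five capacities as $n\to\infty$ are the left-hand sides of \eqref{eq:Q}--\eqref{eq:EA}. At large errors, every block contributes to the quantum capacities.

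\begin{corollary}
Fix $\Phi$ and put $\Sigma=\sum_kd_k^2$. Then
\begin{align*}
\lim_{n\to\infty}Q^{\av}_\eps(\Phi^n)&=\log\floor{\sqrt{t\Sigma}}&&\text{whenever }t\ge s_K^2/\Sigma,\\
\lim_{n\to\infty}Q_\eps(\Phi^n)&=\log\sqrt{t\Sigma}+o(1)&&\text{as }\eps\to1 .
\end{align*}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:g}(b) gives $g(D)^2\le\Sigma$, with equality for $D\ge s_K$. This proves the first line. Theorem~\ref{thm:q}(b) gives $q(j^2\Sigma)=j\Sigma$ for integers $j\ge1$, and $q$ is non-decreasing. This proves the second.
\end{proof}

The earlier upper bound $\log(td_1)$ is therefore too large by an unbounded amount as $\eps\to1$, for every $\Phi$.

\begin{remark}
Collective noise on four qubits has block dimensions $(3,2,1)$ \cite[Example 3.1]{FRT24}. Theorem~\ref{thm:q}(c), and Theorem~\ref{thm:q}(b) with $\lambda=\frac12$ and $\lambda=1$, give the following largest worst-case code dimensions at late times.
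\[
\begin{array}{c|cccccc}
\eps&1/3&1/2&2/3&4/5&5/6&13/14\\\hline
\text{range allowed by \cite{SD24}}&[3,4]&[3,6]&[3,9]&[3,15]&[3,18]&[3,42]\\
\text{exact value}&3&5&6&8&9&14
\end{array}
\]
\end{remark}

\subsection{Rate of convergence}
Time enters Theorem~\ref{thm:main} only through $\eta_n$, so any estimate of $\eta_n$, such as those in \cite{SRW15}, can be inserted. The three classical capacities have reached their final values once the floors in \eqref{eq:P}--\eqref{eq:EA} agree at $t$ and $t_n$. For the quantum capacity, Theorem~\ref{thm:q}(d) gives
\[
\eps+\eta_n\le\frac1{K+1}\quad\Longrightarrow\quad Q_\eps(\Phi^n)=\log d_1 .
\]
This condition does not involve the block dimensions. To reach the same conclusion from \cite{SD24} one needs $\eps+\kappa\mu^n<1/(d_1+1)$, which is exponentially small in the number of stored qubits.

\subsection{IID noise}
For independent noise on many subsystems, we obtain the exact trade-off between the storage rate and the exponent at which the fidelity decays.

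\begin{corollary}
Let $\Psi$ be a channel with block dimensions $d=(d_1,\dots,d_K)$, let $E>0$, and put $\eps_\ell=1-2^{-\ell E}$. There is a constant $c=c(\Psi,E)$ such that, for any times $n_\ell\ge c\ell$,
\[
\lim_{\ell\to\infty}\frac1\ell\,Q_{\eps_\ell}\big((\Psi^{\otimes\ell})^{n_\ell}\big)=\min_{0\le\theta\le1/2}\big[\log\norm d_{1/\theta}+(1-\theta)E\big],
\]
where $\norm d_{1/0}=d_1$.
\end{corollary}
\begin{proof}
The channel $\Psi^{\otimes\ell}$ has block dimensions $d^{\otimes\ell}$ and asymptotic part $\Psi_\infty^{\otimes\ell}$ \cite{FRT24,SD24}. By telescoping, $\eta_n(\Psi^{\otimes\ell})\le\ell\,\eta_n(\Psi)$. Hence, with $t=2^{\ell E}$ and $c$ large, we have $t_{n_\ell}\le2t$.

For $0\le\theta\le\frac12$ we have $h(x)^2\ge\max\{x,x^2\}\ge x^{1/(1-\theta)}$. H\"older's inequality then gives $U(2t)\le\norm d_{1/\theta}^\ell(2t)^{1-\theta}$ for the dimensions $d^{\otimes\ell}$. This proves the upper bound.

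A type $\nu$ of length $\ell$ on $\{1,\dots,K\}$ labels $N\ge(\ell+1)^{-K}2^{\ell H(\nu)}$ blocks of dimension $a=2^{\ell\sum_k\nu_k\log d_k}$, where $H$ is the Shannon entropy. If $t\le N$, give multiplicity $1$ to $\floor t$ of them. Otherwise, give multiplicity $\floor{\sqrt{t/N}}$ to all of them. This shows that $L(t)\ge\frac a2\min\{t,\sqrt{tN}\}$. The lower limit of the rate is thus at least
\[
\max_\nu\min_{0\le\theta\le1/2}\Big[\sum_k\nu_k\log d_k+\theta H(\nu)+(1-\theta)E\Big],
\]
with $\nu$ ranging over all probability vectors. The bracket is concave in $\nu$ and affine in $\theta$, so the two optimizations can be exchanged. Finally, $\max_\nu[\sum_k\nu_k\log d_k+\theta H(\nu)]=\log\norm d_{1/\theta}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
For the four non-private tasks, Lemma~\ref{lem:reduce} reduces the bounds to showing that the $\eps$-error capacity of $\cB$ equals the left-hand side, for every $\eps$. We treat the private task directly.

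Consider a quantum code for $\cB$. Compress the Kraus operators of the encoder to the $k$th block, and restrict those of the decoder to it. This gives operators $E_{ki}:\bbC^D\to\bbC^{d_k}$ and $R_{kj}:\bbC^{d_k}\to\bbC^D$ with
\begin{equation}\label{eq:kraus}
\sum_{k,i}E_{ki}^\dagger E_{ki}=\iden,\qquad\sum_jR_{kj}^\dagger R_{kj}=\iden,\qquad f(\rho)=\sum_{k,j,i}|\Tr(\rho R_{kj}E_{ki})|^2 .
\end{equation}
Conversely, families satisfying the first two relations with $\le$ in place of $=$ can be completed to a code by adding Kraus operators. Doing so only adds non-negative terms to $f$.

\medskip\noindent
{\bf Achievability: Quantum communication \eqref{eq:Q}}
\smallskip

Take a covering of $\bbC^D$ of weight at most $t$. Use the $R_{ki}$ as decoding operators and encode with
\begin{equation}\label{eq:enc}
E_{ki}=\sqrt{p_{ki}}\,R_{ki}^\dagger S^{-1/2},
\end{equation}
a weighted form of the transpose construction of \cite{BK02}. Then $\sum_{k,i}E_{ki}^\dagger E_{ki}=\iden$ and $\sum_{k,i}\sqrt{p_{ki}}R_{ki}E_{ki}=S^{1/2}\ge\iden$. By Cauchy--Schwarz, every state $\rho$ satisfies
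\[
t\,f(\rho)\ge\Big(\sum_{k,i}p_{ki}\Big)\sum_{k,i}|\Tr(\rho R_{ki}E_{ki})|^2\ge\big(\Tr\rho S^{1/2}\big)^2\ge1 .
\]

\medskip\noindent
{\bf Achievability: Entanglement transmission \eqref{eq:Qav}}
\smallskip

Let $p$ and $\Pi_k$ attain $g(D)$, and put $S=\sum_kp_k\Pi_k$. Choose partial isometries $R_k:\bbC^{d_k}\to\bbC^D$ with $R_kR_k^\dagger=\Pi_k$, and let $E_k=\sqrt{p_k}R_k^\dagger S^{-1/2}$. Then $\sum_kE_k^\dagger E_k\le\iden$, and the completed code has
\[
D^2f(\iden/D)\ge\sum_k|\Tr R_kE_k|^2\ge\Big|\sum_k\sqrt{p_k}\Tr R_kE_k\Big|^2=g(D)^2 .
\]

\medskip\noindent
{\bf Achievability: Classical communication \eqref{eq:C}}
\smallskip

For $M\ge d$, consider the harmonic frame $\ket{u_m}=d^{-1/2}\sum_{j=0}^{d-1}e^{2\pi\mathrm{i}jm/M}\ket j$, $1\le m\le M$. The operators $\frac dM\proj{u_m}$ form a POVM on $\bbC^d$ which identifies each $u_m$ with probability $d/M$. Use such a frame with $M_k=\floor{td_k}$ in block $k$. This sends $\sum_kM_k$ messages through $\cB$, each with success probability at least $1/t$.

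\medskip\noindent
{\bf Achievability: Private classical communication \eqref{eq:P}}
\smallskip

Restricting \eqref{eq:factor} to the first block gives channels $\cE$ and $\mathcal R$ such that $\mathcal R\circ\Phi^n\circ\cE$ is the identity on $\cL(\bbC^{d_1})$. Let $V$ be a Stinespring isometry of $\Phi^n$. Every Stinespring isometry of the identity channel appends a fixed vector. Hence $\mathcal R(V\cE(X)V^\dagger)=X\otimes\sigma_E$ for a fixed state $\sigma_E$. Encode $m$ as $\cE(\proj{u_m})$ with $M=\floor{td_1}$, and decode by $\mathcal R$ followed by the frame POVM. The fidelity in \eqref{eq:private} is then $d_1/M\ge1/t$.

\medskip\noindent
{\bf Achievability: Entanglement-assisted classical communication \eqref{eq:EA}}
\smallskip

Let the parties share one maximally entangled pair of rank $d_k$ for each $k$. Superdense coding in a block chosen by the sender transmits any of the symbols $0,\dots,\Sigma-1$ perfectly, where $\Sigma=\sum_kd_k^2$. Put $M=\floor{t\Sigma}$, and let the parties obtain a common uniform $z\in\mathbb{Z}_M$ by measuring one more pair. The sender transmits $m+z\bmod M$ if this residue is below $\Sigma$, and $0$ otherwise. The receiver subtracts $z$. Each message succeeds with probability at least $\Sigma/M\ge1/t$.

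\medskip\noindent
{\bf Converse: Quantum communication \eqref{eq:Q}}
\smallskip

We linearize the worst-case fidelity, as is done for optimal recovery maps in \cite{BO11,Pic26}, and then eliminate the encoder. Suppose that \eqref{eq:kraus} holds with $f(\rho)\ge1/t$ for all $\rho$. The vectors $v(\rho)=(\Tr\rho R_{kj}E_{ki})_{k,j,i}$ form a compact convex set. Its point $v_0$ of least norm satisfies $\norm{v_0}\ge t^{-1/2}$ and $\operatorname{Re}\langle v_0,v(\rho)\rangle\ge\norm{v_0}^2$ for all $\rho$. Thus the unit vector $c=\overline{v_0}/\norm{v_0}$ satisfies
\begin{equation}\label{eq:linear}
\operatorname{Re}\sum_{k,j,i}c_{kji}\bra\xi R_{kj}E_{ki}\ket\xi\ge t^{-1/2}\qquad\text{for all unit vectors }\xi\in\bbC^D .
\end{equation}

For each $k$, pad the families with zero operators so that the matrix $(c_{kji})_{j,i}$ is square, and take its singular value decomposition. Absorb the two unitary factors into the families $(R_{kj})_j$ and $(E_{ki})_i$. This preserves the normalizations in \eqref{eq:kraus}. We may therefore assume that $c_{kji}=0$ for $j\ne i$ and that $c_{ki}:=c_{kii}\ge0$, with $\sum_{k,i}c_{ki}^2=1$. Since $\sum_{k,i}\norm{E_{ki}\xi}^2=1$, \eqref{eq:linear} gives
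\[
t^{-1/2}\le\sum_{k,i}c_{ki}\norm{R_{ki}^\dagger\xi}\,\norm{E_{ki}\xi}\le\Big(\sum_{k,i}c_{ki}^2\bra\xi R_{ki}R_{ki}^\dagger\ket\xi\Big)^{1/2}.
\]
Discard the terms with $c_{ki}=0$ and set $p_{ki}=tc_{ki}^2$. This is a covering of weight $t$, so $D\le q(t)$.

\medskip\noindent
{\bf Converse: Entanglement transmission \eqref{eq:Qav}}
\smallskip

Given \eqref{eq:kraus}, put $A_k=(\sum_iE_{ki}^\dagger E_{ki})^{1/2}$, so that $\sum_kA_k^2=\iden$. Let $\Pi_k$ project onto eigenvectors for the $\min\{d_k,D\}$ largest eigenvalues of $A_k$. By Lemma~\ref{lem:kyfan},
\begin{equation}\label{eq:blockbound}
D^2f(\iden/D)\le\sum_k(\Tr\Pi_kA_k)^2 .
\end{equation}
Let $p$ be the probability vector proportional to the terms on the right. Let $Y$ be the block row with entries $\sqrt{p_k}\,\Pi_k$, and $Z$ the block column with entries $A_k$. Since $Z$ is an isometry,
\[
\Big(\sum_k(\Tr\Pi_kA_k)^2\Big)^{1/2}=\sum_k\sqrt{p_k}\Tr\Pi_kA_k=\Tr YZ\le\norm Y_1=\Tr\sqrt{YY^\dagger}\le g(D).
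\]
Together with achievability, this shows that the optimal value of $f(\iden/D)$ for $\cB$ is $g(D)^2/D^2$. Hence $Q^{\av}_\eps(\cB)=\log q^{\av}(t)$.

\medskip\noindent
{\bf Converse: Classical communication \eqref{eq:C}}
\smallskip

In an $(M,\eps)$ protocol for $\cB$, every $m$ satisfies
\[
1/t\le\sum_k\Tr(P_k\Lambda^mP_k\rho^m)\le\max_k\norm{P_k\Lambda^mP_k}_\infty\le\max_k\Tr(P_k\Lambda^m).
\]
Assign $m$ to a block attaining the last maximum. As $\sum_m\Tr(P_k\Lambda^m)=d_k$, at most $\floor{td_k}$ messages are assigned to block $k$.

\medskip\noindent
{\bf Converse: Entanglement-assisted classical communication \eqref{eq:EA}}
\smallskip

Averaging over the $d^2$ Weyl unitaries shows that $X\le d\,\iden\otimes X_{B'}$ for every $X\ge0$ on $\bbC^d\otimes\Hil_{B'}$. Applied in each block, this gives $\cB\circ\cE^m(\psi)\le(\sum_kd_kP_k)\otimes\psi_{B'}$. Taking the trace against $\Lambda^m$ and summing over $m$ yields $M/t\le\sum_kd_k^2$.

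\medskip\noindent
{\bf Converse: Private classical communication \eqref{eq:P}}
\smallskip

We use a version of the privacy test \cite{WTB17}. Take an $(M,\eps)$ private protocol for $\Phi^n$, and call the output system $B$. Purify $\rho^m$ by $\ket{\varphi_m}_{RA}$, with $R$ so large that $\sigma_E$ has a purification $\ket\zeta_{RBE}$. The fidelity in \eqref{eq:private} equals the fidelity between $\sigma_E$ and the $E$-marginal of $\sqrt{\Lambda^m}V\ket{\varphi_m}$. By Uhlmann's theorem, there are unitaries $W_m$ on $RB$ with
\[
\bra\zeta W_m\sqrt{\Lambda^m}\,V\ket{\varphi_m}\ge\sqrt{1-\eps}.
\]
With an $M$-dimensional register $X$, define
\[
\ket\psi=\frac1{\sqrt M}\sum_m\ket m_X\ket{\varphi_m},\qquad G=\frac1{\sqrt M}\sum_m\bra m_X\otimes W_m\sqrt{\Lambda^m}.
\]
Then $GG^\dagger\le\iden$, so $0\le G^\dagger G\le\iden$. Also $\bra\zeta GV\ket\psi\ge\sqrt{1-\eps}$, so $\Tr[G^\dagger G\,\Phi^n(\psi)]\ge1-\eps$. It follows that
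\begin{equation}\label{eq:test}
\Tr[G^\dagger G\,\Phi_\infty^n(\psi)]\ge1-\eps-\eta_n .
\end{equation}

For unit vectors $a=\sum_m\ket m\otimes a_m$ on $XR$ and $b$ on $B$,
\[
\norm{G(a\otimes b)}\le M^{-1/2}\sum_m\norm{a_m}\,\norm{\sqrt{\Lambda^m}\,b}\le M^{-1/2}.
\]
By the Schmidt decomposition, $\norm{Gv}^2\le d_1\norm v^2/M$ whenever $v$ has Schmidt rank at most $d_1$ across $XR:B$. By \eqref{eq:factor}, $\Phi^n_\infty$ has Kraus operators of rank at most $d_1$, so $\Phi_\infty^n(\psi)$ is a mixture of such vectors. The left side of \eqref{eq:test} is therefore at most $d_1/M$, and $M\le t_nd_1$.

\medskip\noindent
{\bf Equality for large $n$}
\smallskip

Since $t_n\ge t$ and $t_n\to t$, it suffices to show that each of the five functions is constant on a right neighbourhood of $t$. This is clear for the floors. We have shown that $q$ and $q^{\av}$ have the form $t\mapsto\max\{D:f_D\ge1/t\}$, where $f_D$ is the relevant optimal fidelity for $\cB$ in dimension $D$. This optimum is attained, by compactness. On $[t,t+1]$, only the finitely many $D\le(t+1)d_1$ matter. Each of these with $f_D<1/t$ also has $f_D<1/t'$ for $t'$ close to $t$. \qed

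\subsection*{Proof of Theorem~\ref{thm:q}}
\mbox{}

\smallskip\noindent
{\bf Part (a).} Given $m\in\mathbb{Z}_{\ge0}^K\setminus\{0\}$, write $\bbC^D=\bigoplus_k\bbC^{m_k}\otimes\bbC^{d_k}$. For $1\le i\le m_k$, let $p_{ki}=m_k$, and let $R_{ki}=m_k^{-1/2}\ket i\otimes\iden$ map into the $k$th summand. This is a covering of weight $\sum_km_k^2$. Hence $L(t)\le q(t)$.

Now take any covering of $\bbC^D$ of weight at most $t$. Define $E_{ki}$ by \eqref{eq:enc}, and put
\[
x_{ki}=\frac1{d_k}\Tr E_{ki}E_{ki}^\dagger,\qquad x_k=\sum_ix_{ki}.
\]
From $\sum_{k,i}E_{ki}^\dagger E_{ki}=\iden$ we get $\sum_kx_kd_k=D$. Each $E_{ki}$ is a contraction into $\bbC^{d_k}$, so $x_{ki}\le1$. Since $S^{-1}\le\iden$,
\[
\sum_i\frac{x_{ki}}{p_{ki}}=\frac1{d_k}\sum_i\Tr R_{ki}^\dagger S^{-1}R_{ki}\le1 .
\]
Lemma~\ref{lem:concave}(ii) and Cauchy--Schwarz now give
\[
h(x_k)^2\le\Big(\sum_i\sqrt{x_{ki}}\Big)^2\le\Big(\sum_i\frac{x_{ki}}{p_{ki}}\Big)\sum_ip_{ki}\le\sum_ip_{ki}.
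\]
Summing over $k$ shows that $x$ is feasible for $U(t)$. Hence $q(t)\le U(t)$.

Next let $x$ attain $U(t)$, and consider the polytope of all $y$ with $\floor{x_k}\le y_k\le\floor{x_k}+1$ and $\sum_ky_kd_k=U(t)$. By Lemma~\ref{lem:concave}(i) and (iii), $\sum_kh(y_k)^2$ has a minimizer $y$ on this polytope with at most one non-integer coordinate. The minimum is at most $t$. Rounding $y$ down gives a feasible point for $L(t)$ and lowers $\sum_ky_kd_k$ by less than $d_1$. Thus $U(t)<L(t)+d_1$. The logarithmic estimate follows because $L(t)\ge\floor{\sqrt t}\,d_1$.

\medskip\noindent
{\bf Part (b).} The function $x\mapsto h(x)^2-2\lambda d_kx$ is concave between consecutive integers. At an integer $j$ it equals $(j-\lambda d_k)^2-\lambda^2d_k^2$. Its minimum over $x\ge0$ is therefore attained at $m_k$. Put $t=\sum_km_k^2$ and let $x$ be feasible for $U(t)$. Summing over $k$,
\[
2\lambda\sum_k(x_k-m_k)d_k\le\sum_kh(x_k)^2-\sum_km_k^2\le0 .
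\]
So $U(t)\le\sum_km_kd_k\le L(t)$, and part (a) gives the claim.

\medskip\noindent
{\bf Part (c).} Suppose that $D>d_1$ and that $\bbC^D$ has a covering of weight at most $t=r/(r-1)$. Each $R_{ki}^\dagger$ annihilates some unit vector $\xi$, because $D>d_k$. All the other operators in the covering are contractions, so $1\le\bra\xi S\ket\xi\le t-p_{ki}$. Thus every $p_{ki}$ is at most $1/(r-1)$. Put $p_k=\max_ip_{ki}$, with $p_k=0$ for an unused block, and note that $\sum_kp_k\le t$. Taking the trace of $S$ gives
\[
D\le\sum_kp_kd_k=\sum_kp_k(d_k-d_r)+d_r\sum_kp_k\le\sum_{k\le r}\frac{d_k-d_r}{r-1}+\frac{rd_r}{r-1}=\frac{s_r}{r-1}.
\]
This is the upper bound.

The dimension $d_1$ is always attained. Suppose that $D=\floor{s_r/(r-1)}>d_1$, which forces $r\le K$. Then $\sum_{k\le r}(D-d_k)=rD-s_r\le D$. So $\bbC^D$ contains mutually orthogonal subspaces $N_1,\dots,N_r$ with $\dim N_k=D-d_k$. Let $R_k$ be an isometry from $\bbC^{d_k}$ onto $N_k^\perp$. Then $\sum_{k\le r}R_kR_k^\dagger\ge(r-1)\iden$, and the weights $p_k=1/(r-1)$ give a covering of weight $t$.

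\medskip\noindent
{\bf Part (d).} The first claim follows from (c) with $r=K+1$, since $s_{K+1}\le Kd_1$ and $q$ is non-decreasing.

For the second, let $N\ge2$ and give all $K$ blocks the dimension $d=KN-1$. Choose orthonormal bases $w_1,\dots,w_d$ of $\bbC^d$ and $v_0,\dots,v_d$ of $\bbC^{d+1}$. Put $a_j=(j\bmod N)/N$ for $0\le j\le d$, and $a_{d+1}=1$. In the first block use the two operators
\[
R_{11}w_j=\sqrt{a_j}\,v_j,\qquad R_{12}w_j=\sqrt{1-a_j}\,v_{j-1}\qquad(1\le j\le d).
\]
They satisfy $\sum_iR_{1i}^\dagger R_{1i}=\iden$. The operator $\sum_iR_{1i}R_{1i}^\dagger$ is diagonal with entries $1+a_j-a_{j+1}$. These equal $2-1/N$ for $j=(k-1)N-1$ with $2\le k\le K$, and $1-1/N$ for all other $j$. For $2\le k\le K$, let $R_{k1}$ be an isometry onto the orthogonal complement of $v_{(k-1)N-1}$. Then
\[
\sum_{k,i}R_{ki}R_{ki}^\dagger=(K-1/N)\,\iden .
\]
Giving each of the $K+1$ operators the weight $(K-1/N)^{-1}$ yields a covering of $\bbC^{d+1}$. Its weight corresponds to the error $(1+1/N)/(K+1)$, which is at most $\eps$ for large $N$. \qed

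\subsection*{Proof of Theorem~\ref{thm:g}}
\mbox{}

\smallskip\noindent
{\bf Part (a).} Weighted sums of projections are the frame operators of fusion frames, whose spectra were related to Horn's problem in \cite{MRS08,BLR11}. Let $\mathrm{Horn}_D$ be the set of triples of decreasingly ordered spectra of Hermitian $D\times D$ matrices $X$, $Y$ and $X+Y$. By the honeycomb theorem of Knutson and Tao \cite{KT01}, this set is a linear image of an explicit polyhedral cone with $O(D^2)$ variables and constraints. Let $u_k\in\mathbb{R}^D$ consist of $\min\{d_k,D\}$ ones followed by zeros. We claim that
\begin{equation}\label{eq:program}
g(D)=\max\Big\{\sum_{j=1}^D\sqrt{\lambda^{(K)}_j}:\ \lambda^{(0)}=0,\ \ (\lambda^{(k-1)},p_ku_k,\lambda^{(k)})\in\mathrm{Horn}_D\ \text{ for }1\le k\le K\Big\},
\end{equation}
where $p$ also varies, over probability vectors. Given $p$ and the $\Pi_k$, the spectra of the partial sums of $\sum_kp_k\Pi_k$ are feasible. Conversely, take a feasible point, and suppose that $\Pi_1,\dots,\Pi_{k-1}$ have been chosen so that their weighted sum has spectrum $\lambda^{(k-1)}$. Conjugate a pair $(X,Y)$ witnessing the $k$th constraint by a unitary, so that $X$ becomes this sum. Then $Y=p_k\Pi_k$ for a projection of the required rank. Induction on $k$ proves \eqref{eq:program}. The objective is concave, and the constraints are linear in $p$, the $\lambda^{(k)}$ and the honeycomb variables.

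\medskip\noindent
{\bf Part (b).} Apply \eqref{eq:blockbound} to an optimal code and put $y_k=\Tr\Pi_kA_k^2$. By Cauchy--Schwarz,
\[
g(D)^2\le\sum_kd_ky_k,\qquad0\le y_k\le d_k,\qquad\sum_ky_k\le D .
\]
The sum is largest when the $y_k$ are filled in order, which gives the upper bounds.

For the lower bounds, let $0\le\gamma_k\le d_k$ be integers with $0<\sum_k\gamma_k\le D$. Choose projections $\Pi_k$ whose ranges contain mutually orthogonal subspaces of dimensions $\gamma_k$, and take $p_k$ proportional to $\gamma_k^2$. Monotonicity of the square root gives $g(D)\ge\sum_k\gamma_k\sqrt{p_k}=(\sum_k\gamma_k^2)^{1/2}$. Now use $(d_1,\dots,d_K)$ or $(d_1,\dots,d_r,\gamma,0,\dots,0)$.

\medskip\noindent
{\bf Part (c).} The ranges of $\Pi_1$ and $\Pi_2$ share a subspace of dimension $e=d_1+d_2-D$, on which $p_1\Pi_1+p_2\Pi_2$ is the identity. On its orthogonal complement, they restrict to projections $\Pi_1'$ and $\Pi_2'$ of ranks $D-d_2$ and $D-d_1$. The triangle inequality for the trace norm of the block row $(\sqrt{p_1}\,\Pi_1',\ \sqrt{p_2}\,\Pi_2')$ gives
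\begin{align*}
\Tr\sqrt{p_1\Pi_1+p_2\Pi_2}&\le e+\sqrt{p_1}(D-d_2)+\sqrt{p_2}(D-d_1)\\
&\le e+\sqrt{(D-d_1)^2+(D-d_2)^2}.
\end{align*}
The two ranks add up to $D-e$, so $\Pi'_1$ and $\Pi'_2$ can be chosen orthogonal. The first inequality is then an equality, and so is the second for a suitable $p$. \qed

\section{Conclusion}

At late times, the $\eps$-error capacities of a finite-dimensional Markovian memory depend only on $\eps$ and the block dimensions of its peripheral space. For the three classical tasks and for entanglement transmission, we have given this dependence by closed formulas or convex programs. Two questions remain.
\begin{itemize}
\item {\bf Worst-case quantum storage.} The formula for $q(t)$ is exact, but it is not a convex program. Outside the cases in Theorem~\ref{thm:q}(b)--(d), we have evaluated it only up to an additive error smaller than $d_1$. The covering in part (d) shows that $q(t)$ can exceed $L(t)$ even for a single block. We do not know whether $q(t)$ can be computed efficiently.
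\item {\bf Stabilization time.} For general $\eps$, our threshold $n_0$ for the quantum capacities depends on the distance from $t$ to the next jump of $q$ or $q^{\av}$. We have not estimated this distance.
\end{itemize}

\appendix
\section{Technical results}\label{app}

The first lemma is the standard passage to the block channel, versions of which appear in \cite{FRT24,SD24,DFGR25}.

\begin{lemma}\label{lem:reduce}
For each $n\ge1$ there are channels $\cJ$, $\cT_n$ and $\mathcal S_n$ with
\begin{equation}\label{eq:factor}
\cB=\cT_n\circ\Phi^n\circ\cJ,\qquad\Phi_\infty^n=\cJ\circ\cB\circ\mathcal S_n .
\end{equation}
Consequently, for $\mathsf C\in\{Q,Q^{\av},C,C^{\rm ea}\}$, we have $\mathsf C_\eps(\cB)\le\mathsf C_\eps(\Phi^n)$. If $\eps+\eta_n<1$, we also have $\mathsf C_\eps(\Phi^n)\le\mathsf C_{\eps+\eta_n}(\cB)$.
\end{lemma}
\begin{proof}
Let $\hat P_0,\hat P_1,\dots,\hat P_K$ project onto the summands of $\Hil_A$, and fix a block-diagonal state $\omega$ on $\bigoplus_k\bbC^{d_k}$. Define channels
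\[
\cJ(X)=0\oplus\bigoplus_{k=1}^KP_kXP_k\otimes\delta_k,\qquad\cT(Y)=\bigoplus_{k=1}^K\Tr_{\Hil_{k,2}}(\hat P_kY\hat P_k)+\Tr(\hat P_0Y)\,\omega .
\]
Then $\cT\circ\cJ=\cB$, and $\cJ\circ\cB\circ\cT$ fixes every element of $\chi(\Phi)$. The second identity in \eqref{eq:factor} thus holds with $\mathcal S_n=\cT\circ\Phi^n_\infty$. By \eqref{eq:action}, $\Phi\circ\cJ=\cJ\circ\mathcal W$ for a unitary channel $\mathcal W$ which permutes the blocks and commutes with $\cB$. The first identity thus holds with $\cT_n=\mathcal W^{-n}\circ\cT$.

For these four tasks, channels applied before or after the noise can be absorbed into the encoder and decoder. A protocol for $\cB$ therefore gives one for $\Phi^n$, and a protocol for $\Phi^n_\infty$ gives one for $\cB$, with the same error. Each figure of merit is the probability that the output, together with a reference system, passes a test. Replacing $\Phi^n$ by $\Phi_\infty^n$ changes such a probability by at most $\eta_n$.
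\end{proof}

The next lemma expresses the optimality of spectral truncation in one-shot quantum compression, which is due to Farber and Gour \cite[Theorem 5]{FG26}. We give a proof in the form needed here.

\begin{lemma}\label{lem:kyfan}
Let $E_i:\bbC^D\to\bbC^d$ and $R_j:\bbC^d\to\bbC^D$ be finite families with $\sum_jR_j^\dagger R_j\le\iden$, and let $A=(\sum_iE_i^\dagger E_i)^{1/2}$. Then $(\sum_{i,j}|\Tr R_jE_i|^2)^{1/2}$ is at most the sum of the $\min\{d,D\}$ largest eigenvalues of $A$.
\end{lemma}
\begin{proof}
Put $G_i=E_iA^{-1}$, so that $E_i=G_iA$ and $\sum_iG_i^\dagger G_i\le\iden$. We must bound $\nu(A)$, where $\nu$ is the seminorm
\[
\nu(X)=\Big(\sum_{i,j}|\Tr R_jG_iX|^2\Big)^{1/2}.
\]
For a unit vector $u$, we have $\nu(\proj u)^2\le\sum_{i,j}\norm{R_jG_iu}^2\le1$. Hence $\nu(X)\le\Tr X$ for $X\ge0$. Since $G_iXR_j$ is a $d\times d$ matrix, we also have
\[
\nu(X)^2\le d\sum_{i,j}\norm{G_iXR_j}_2^2\le d\,\norm X_\infty^2\sum_j\norm{R_j}_2^2\le d^2\norm X_\infty^2 .
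\]
Let $a$ be the $d$th largest eigenvalue of $A$, or $a=0$ if $d>D$. Write $A$ as the sum of the positive part $(A-a\iden)_+$ and an operator of norm at most $a$. Then $\nu(A)\le\Tr(A-a\iden)_++da$, which is the stated sum of eigenvalues.
\end{proof}

\begin{lemma}\label{lem:concave}
\mbox{}
\begin{enumerate}
\item[(i)] A continuous concave function on the non-empty intersection of a compact box with a hyperplane has a minimizer with at most one coordinate strictly between its bounds.
\item[(ii)] If $x_1,\dots,x_N\in[0,1]$, then $\sum_i\sqrt{x_i}\ge h(\sum_ix_i)$.
\item[(iii)] The function $h^2$ is continuous and increasing. For every integer $j\ge0$, it is concave on $[j,j+1]$ and satisfies $h(j)^2=j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimum in (i) is attained at an extreme point. A point with two coordinates strictly between their bounds is not extreme, since these coordinates can be perturbed in both directions along the hyperplane. For (ii), apply (i) to $\sum_i\sqrt{y_i}$ on $\{y\in[0,1]^N:\sum_iy_i=x\}$, where $x=\sum_ix_i$. The resulting minimizer has $\floor x$ coordinates equal to $1$ and at most one other non-zero coordinate, which equals $x-\floor x$. Part (iii) follows from $h(j+s)^2=j^2+2j\sqrt s+s$ for $0\le s\le1$.
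\end{proof}

\end{document}
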